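# Global and Exact Fixed-Time Extremum Seeking for Nonconvex and Nonsmooth Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a time-invariant extremum seeking controller that brings the input of an unknown static map exactly to its minimizer before a prescribed time $T$. The fixed-time theorem of Poveda and Krstić is semi-global and practical, and it requires a smooth cost satisfying the Polyak–Łojasiewicz (PL) inequality. Our first result is global and exact, and it covers every continuous, radially unbounded cost on $\mathbb R^n$ with a single local minimizer. The controller contains one relay, and its parameters depend only on $n$ and $T$. For PL costs the relay can be replaced by a continuous function, and a version with positive residual error has an explicit global noise margin. Second, we obtain exact fixed-time convergence with purely sinusoidal dithers for smooth PL costs, and with space-filling dithers for costs that have many local minima. Finally, we determine how regular the probing can be. For $n\ge3$ the input in our first result is Hölder continuous with exponent $1/(n-1)$, and no controller for the same class of costs can achieve a larger exponent.

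## I. Introduction

Extremum seeking control (ESC) minimizes a cost in real time when only its values can be measured. Classical designs add a periodic dither to the input, demodulate the output, and rely on averaging to approximate a gradient flow [3], [4]. The resulting guarantees are usually asymptotic. They are also semi-global and practical: the parameters must be retuned whenever the set of initial conditions grows or the tolerated error shrinks.

Building on fixed-time stability [5] and fixed-time gradient flows [6], Poveda and Krstić [1], [2] showed that the convergence time can be assigned in advance. Theorem 1 of [1] concerns a radially unbounded $C^2$ cost with a unique minimizer $z^*$ and PL constant $\kappa$. Given $T>0$ and $\delta>\nu>0$, it provides parameters for which the input stays within $\nu$ of $z^*$ after time $T$, provided the initial error is at most $\delta$. The gain depends on $\kappa$, and three small parameters depend on $\delta$, $\nu$ and the cost.

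Later work has relaxed these restrictions separately. Practical convergence in finite or prescribed time is studied in [7] and [10]. Yilmaz, Diagne and Krstić [8], [9] obtain exact prescribed-time convergence for strongly convex costs and for convex costs with two-sided power bounds. Their gains blow up at the terminal time, and their probing frequency depends on the cost and on the set of initial conditions. Global practical asymptotic stability is established in [11]. The sliding-mode scheme of [12] reaches a neighborhood of the optimizer of a smooth map with one critical point, in a time that depends on the initial condition. Practical asymptotic results for nonconvex or nonsmooth costs appear in [13]–[15]. To our knowledge, no published scheme is simultaneously global, exact and fixed-time on the class of [1].

### A. Contributions

1. We introduce a fixed-time scanning extremum seeking (FTSES) algorithm that attains the conclusion of [1, Thm. 1] with $\delta=\infty$ and any $\nu\ge0$, including $\nu=0$ (Theorem 1). The cost need only be continuous and radially unbounded, with a single local minimizer. No constant of the cost enters the tuning, and the overshoot is bounded by an absolute factor.
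2. For PL costs the same holds with a continuous vector field. When $\nu>0$, measurement noise of size $10^{-5}\kappa\nu^2$ is tolerated globally.
3. In dimensions one and two, Theorem 1 applies with sinusoidal dithers. In every dimension, sinusoids give exact fixed-time convergence under the hypotheses of [1], and this convergence is global if the gradient is Lipschitz (Theorem 2). A space-filling dither extends the result to costs with local minima (Theorem 3).
4. The Hölder exponents of the inputs in Theorems 1 and 3 are optimal among all controllers (Theorem 4).

### B. Relation to earlier ideas

The FTSES is a different algorithm from that of [1], and its analysis does not use averaging. Several of its ingredients are known:

- Comparing the output with a stored level goes back to peak-holding and sliding-mode optimizers [16], [17].
- Expanding and contracting a search window is standard in direct search [18].
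- Trapping a minimizer by inspecting separating sets is used in [19]–[21].
- Space-filling curves are a classical tool of global optimization [22].
- The two-power time scaling follows [5], [6].
- The lower bounds are resisting-oracle arguments in the sense of [25].

The main new ingredient is a continuous-time mechanism that locates the minimum of an arbitrary continuous function along the dither, in a time independent of that function (Lemma 3). It works for every solution of the relay system, including those that slide or encounter ties.

### C. Organization

Section II fixes the notation and constructs the dithers. Section III contains the algorithm and the main theorem. Section IV treats sinusoidal dithers and local minima, Section V proves the lower bounds, and Section VI concludes.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. We set $Q:=[-1,1]^n$ and $\operatorname{sat}(c):=\min\{1,\max\{0,c\}\}$. Distances and diameters refer to $|\cdot|$ unless stated otherwise. Local minimizers are not required to be strict. For $\alpha\in(0,1]$, a signal $z$ is $\alpha$-Hölder if $|z(t)-z(t')|\le K|t-t'|^\alpha$ for some constant $K$.

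### B. Dynamical Systems

We consider systems
$$x\in C,\qquad \dot x\in F(t,x),$$
where $C$ is closed and time enters only through the measurement noise. A solution is a locally absolutely continuous function with values in $C$ that satisfies the inclusion almost everywhere. It is *maximal* if it cannot be extended, and *complete* if its domain is $[0,\infty)$.

We use the following existence theorem [24, §7]. Suppose that, on an open set, $F$ is locally bounded, has nonempty compact convex values, has a closed graph in $x$ for each $t$, and has a measurable selection in $t$ for each $x$. Then a local solution exists from every point of that set.

### C. Dither Signals

A *dither* is a continuous $1$-periodic function $\gamma:\mathbb R\to Q$. Its trace is $D:=\gamma(\mathbb R)$. The dither is

- *filling* if $D=Q$;
- *separating* if every path in $Q\setminus D$ has diameter at most $1/32$;
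- *$\epsilon$-dense* if every point of $Q$ is within $\epsilon$ of $D$.

Every filling dither is separating. For $n=1$, the dither $\cos2\pi\theta$ is filling.

**Lemma 1.**

(a) For each $n$ there is a filling dither that is $1/n$-Hölder.

(b) For each $n\ge2$ there is a separating dither that is $1/(n-1)$-Hölder. For $n=2$, the dither $(\cos 2\pi N\theta,\ \cos2\pi(N+1)\theta)$ with $N=202$ is separating.

(c) For each integer $N\ge2$, the dither with components $\gamma_i(\theta)=\cos(2\pi N^{i-1}\theta)$ is $(2\pi/N)$-dense.

*Proof:* For each $j\ge1$ there is a $1/j$-Hölder map from $[0,1]$ onto $[0,1]^j$ [23]. Rescaling this curve for $j=n$ and closing it with a segment gives (a).

For (b), use such curves with $j=n-1$ to fill the finitely many slices $\{v\in Q:v_i=l/32\}$, where $1\le i\le n$ and $l\in\{-32,\dots,32\}$. Join them by segments into a closed curve. A path that avoids all the slices stays in a cube of side $1/32$.

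For $n=2$, the map $(\beta_1,\beta_2)\mapsto(\cos\beta_1,\cos\beta_2)$ is a $1$-Lipschitz homeomorphism from $[0,\pi]^2$ onto $Q$. If $(N+1)\beta_1\equiv\pm N\beta_2 \pmod{2\pi}$, then the image point is $\gamma(\theta)$ with $2\pi\theta=\pm\beta_2-\beta_1$. Along a path that avoids $D$, each of the two functions $(N+1)\beta_1\pm N\beta_2$ therefore varies by less than $2\pi$. Hence $\beta_1$ and $\beta_2$ vary by less than $2\pi/N<1/32$.

For (c), write a point of $Q$ as $(\cos2\pi c_i)_i$ with $c_i\in[0,1)$, and take $\theta=\sum_i\lfloor Nc_i\rfloor N^{-i}$. The fractional part of $N^{i-1}\theta$ is within $1/N$ of $c_i$. ∎

## III. Scanning-Based Fixed-Time Extremum Seeking for Static Maps

We wish to minimize an unknown function $\phi:\mathbb R^n\to\mathbb R$ using the measurement
$$y(t)=\phi(z(t))+w(t),$$
where $w$ is a measurable noise signal. We write $\eta:=\sup_t|w(t)|$.

### A. Qualitative Properties of the Cost Functions

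**Assumption 1.** The function $\phi$ is continuous and radially unbounded, and it has exactly one local minimizer $z^*$.

The point $z^*$ is then the global minimizer, and we set $\phi^*:=\phi(z^*)$. For continuous controllers and noisy measurements we use a stronger condition.

**Assumption 2.** The function $\phi$ is $C^1$ and radially unbounded, it has a unique global minimizer $z^*$, and for some $\kappa>0$,
$$\|\nabla\phi(z)\|^2\ge2\kappa(\phi(z)-\phi^*)\qquad\text{for all }z.$$

This is the hypothesis of [1, Thm. 1] with $C^1$ in place of $C^2$. It implies Assumption 1, because every critical point is a global minimizer.

### B. Scanning-Based Fixed-Time Dynamics

The controller has a center $u\in\mathbb R^n$, an amplitude $r\ge a$, a phase $\theta\in\mathbb R/6\mathbb Z$, a memory $q=(p,d)\in Q\times[-1,1]$, and a threshold $m\in[-2,3]$. Here $a\ge0$ is a parameter. The input of the map is
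$$z=u+r\gamma(\theta).$$

The measurement enters only through a scalar $s\in[0,1]$, which depends on a parameter $\sigma\ge0$. For $\sigma>0$,
$$s=\operatorname{sat}\left(\frac{m-\arctan y}{\arctan(y+\sigma r^2)-\arctan y}\right).$$
For $\sigma=0$ we use a relay: $s=0$ if $m<\arctan y$, $s=1$ if $m>\arctan y$, and $s$ is any element of $[0,1]$ if $m=\arctan y$.

One period of $\theta$ consists of four stages: *reset* on $[0,1]$, *scan* on $[1,4]$, *move* on $[4,5]$, and *zoom* on $[5,6]$. The weights $b_R$, $b_M$ and $b_Z$ equal $2\sin^2\pi\theta$ during the reset, the move and the zoom, respectively, and vanish elsewhere. Each has integral one. The scan weight is $b_S(\theta):=\operatorname{sat}(\min\{\theta-1,4-\theta\})$ for $\theta\in[0,6]$, which equals one on $[2,3]$. We also define
$$g(\theta):=(\gamma(\theta),|\gamma(\theta)|),\qquad \chi(c):=\operatorname{sat}(2-32c),\qquad \psi(d):=\operatorname{sat}(4d-\tfrac32).$$

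For $r>0$, the FTSES dynamics are
$$
\begin{pmatrix}\dot u\\ \dot r\\ \dot\theta\\ \dot q\\ \dot m\end{pmatrix}
=k\left(r^{1/2}+r^{-1/2}\right)
\begin{pmatrix}
b_M\,r\,p\\
(\ln2)\,b_Z\big[2\psi(d)\,r-(1-\psi(d))(r-a)\big]\\
1-b_S\,s\\
\Lambda\,b_S\,s\,(g-q)\\
2b_R\,(3-m)-b_S\,s\,\chi(|g-q|)
\end{pmatrix}. \tag{1}
$$

During the scan, the phase advances while $\arctan y$ is above the threshold. When it falls below, the phase waits and the memory moves toward the current point of the dither. The threshold is lowered only once the memory is close to that point. At the end of the scan, $p$ indicates where the best points were, and $d$ indicates how far they were from the center. The center then moves by $rp$, and the window expands if $d$ is large and contracts if $d$ is small. The variable $d$ is needed because tied points on opposite sides of the window can average to $p=0$.

The singularity of (1) at $r=0$ is removed by using the state
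$$x:=(u,r,r\xi),\qquad \xi:=\big(\cos\tfrac{\pi\theta}3,\ \sin\tfrac{\pi\theta}3,\ q,\ m\big).$$
Let $C$ be the closed set of all such $x$ with $r\ge a$. If $a=0$, then (1) gives $\dot x=O(r^{1/2})$ as $r\to0$, uniformly in $y$. We therefore set $\dot x=0$ and $z=u$ at $r=0$.

In these coordinates the controller is time-invariant and $z$ is a continuous function of $x$. The right-hand side is locally bounded, with closed graph and convex values. If $\sigma>0$, it is a continuous function of $(x,y)$. Solutions are always understood in these coordinates.

**Assumption 3.** Given $T>0$ and $\nu\ge0$, the parameters are
$$k=500/T,\qquad a=\nu/3,\qquad \Lambda=5N_\gamma .$$
Here $N_\gamma$ is a positive integer such that $\gamma$ maps each of the $N_\gamma$ equal subintervals of $[1,4]$ to a set of diameter at most $1/64$.

Such an integer exists by uniform continuity. None of these choices involves $\phi$.

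### C. Main Result for the FTSES

Define
$$E:=|u-z^*|+r.$$
This quantity bounds $|z-z^*|$. Up to a constant factor, it is the distance from $x$ to $x^*:=(z^*,0,0)$. We call a solution *$(T,\nu)$-convergent* if it is complete and satisfies
$$E(t)\le250\,E(0)\quad\text{for all }t\ge0,\qquad E(t)\le\nu\quad\text{for all }t\ge T. \tag{2}$$

**Theorem 1.** Let $T>0$ and $\nu\ge0$, let $\gamma$ be separating, and let Assumption 3 hold. Suppose that either

(a) $\phi$ satisfies Assumption 1, $\sigma=0$ and $\eta=0$; or

(b) $\phi$ satisfies Assumption 2, $0\le\sigma\le10^{-4}\kappa$ and $\eta\le10^{-5}\kappa\nu^2$.

Then the FTSES has a solution from every $x(0)\in C$ with $r(0)>0$, and every maximal solution from such a point is $(T,\nu)$-convergent. In particular, if $\nu=0$, then
$$z(t)=z^*\qquad\text{for all }t\ge T.$$
If $\gamma$ is $\alpha$-Hölder, then so is $z$ on $[0,T]$.

*Proof:* We first show that the best points of the dither carry reliable information about $z^*$. We then analyze one cycle, the sequence of cycles, their total duration, and the regularity of $z$.

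A *window* is a pair $(u,r)$ with $r\ge a$ and $r>0$. For a window, set
$$e:=\frac{z^*-u}{r},\qquad \Phi(v):=\phi(u+rv),\qquad V:=\Big\{v\in D:\Phi(v)\le\min_D\Phi+\sigma r^2+2\eta\Big\}.$$
We call the window *reliable* if
$$v\in V\ \text{ and }\ \min\{|v|,|e|\}\le\tfrac34\quad\Longrightarrow\quad|v-e|\le\tfrac1{16}. \tag{3}$$

*Step 1: Every window is reliable.* We use the following form of a standard consequence of the PL inequality; compare [26].

**Lemma 2.** Let Assumption 2 hold and set $f:=\sqrt{\phi-\phi^*}$. If $\|z-z^*\|>\rho>0$, then there is a point $z'$ with $\|z'-z\|\le\rho$ and $f(z')\le f(z)-\rho\sqrt{\kappa/2}$.

*Proof:* On the closed Euclidean ball $B$ of radius $\rho$ around $z$, the function $f$ is $C^1$ and $\|\nabla f\|\ge\sqrt{\kappa/2}$. Let $0<c<\sqrt{\kappa/2}$. The function $f+c\|\cdot-z\|$ has no minimizer in the interior of $B$, since a small step along $-\nabla f$ decreases it. Its minimum over $B$ is thus attained on the boundary, which gives $\min_Bf\le f(z)-c\rho$. Now let $c\uparrow\sqrt{\kappa/2}$. ∎

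Next, under Assumption 1, every nonempty set $\{\phi<c\}$ is path connected and contains $z^*$. To see this, let $U$ be one of its components. Then $U$ is open and bounded, and $\phi\ge c$ on $\partial U$. The minimum of $\phi$ over $\overline U$ is therefore attained in $U$, at a local minimizer. So every component contains $z^*$, and there is only one component.

Suppose now that some $v\in V$ violates (3), and let $c:=\min_D\Phi$. We claim that there is a point $v'$ with $|v'-v|\le1/32$ and $\Phi(v')<c$.

In case (a), this holds because $\Phi(v)=c$ and $v\ne e$ is not a local minimizer of $\Phi$. In case (b), apply Lemma 2 at $u+rv$ with $\rho=r/32$. Since $A^2-B^2\ge(A-B)^2$ for $A\ge B\ge0$, we obtain $\Phi(v')\le\Phi(v)-\kappa r^2/2048$. Since $\nu\le3r$,
$$\sigma r^2+2\eta\le2.8\cdot10^{-4}\,\kappa r^2<\kappa r^2/2048, \tag{4}$$
and the claim follows.

The points $v'$ and $e$ are thus joined by a path in $\{\Phi<c\}$, and this path avoids $D$. Its endpoints are more than $1/32$ apart, and one of them has norm at most $25/32$. Follow the path from that endpoint until it ends or first reaches distance $1/16$ from it. The resulting path lies in $Q\setminus D$ and has diameter greater than $1/32$. This is impossible, because $\gamma$ is separating.

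*Step 2: One cycle.* The formulas (1) make sense for all $r>0$ and $(q,m)\in\mathbb R^{n+2}$, so local solutions exist by Section II-B. Solutions that start in $C$ stay in $C$, for the following reasons:

- $\dot r\ge0$ when $r\le a$;
- each $q_i$ moves toward $g_i\in[-1,1]$;
- $\dot m\le0$ when $m\ge3$;
- $s=0$, and hence $\dot m\ge0$, when $m\le-2$.

Fix a maximal solution, and let $[0,t_f)$ be the largest interval on which it is defined and $r>0$. On this interval, introduce the time $\tau$ by
$$\frac{d\tau}{dt}=k\left(r^{1/2}+r^{-1/2}\right)\ge 2k,\qquad\tau(0)=0.$$
With respect to $\tau$, the derivatives of $\ln r$, $\theta$, $q$ and $m$ are bounded, and $|du/d\tau|\le2r$. If $\tau$ stayed bounded, then $t_f$ would be finite and the state would converge to a point with $r>0$, from which it could be continued. Hence $\tau$ ranges over $[0,\infty)$.

A *cycle* is a passage of $\theta$ from $0$ to $6$. The solution may begin with an incomplete cycle.

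**Lemma 3.** Every cycle, complete or not, lasts at most $12$ units of $\tau$. If a complete cycle starts in the window $(u,r)$, then at the end of its scan $q$ is within $1/16$ of the set
$$G:=\operatorname{conv}\{(v,|v|):v\in V\}.$$

*Proof:* Put $\lambda:=b_Ss\in[0,1]$. Then $d\theta/d\tau=1-\lambda$, so the time spent in one cycle is at most $6+\int\lambda\,d\tau$. Outside the scan, $\lambda=0$.

During the scan, $dm/d\tau=-\lambda\chi$. Since $m\in[-2,3]$, this gives $\int\lambda\chi\,d\tau\le5$. Also, for $\tau\ge\tau_0$, variation of constants gives
$$q(\tau)=\exp(-\Lambda I)\,q(\tau_0)+\big(1-\exp(-\Lambda I)\big)\bar g,\qquad I:=\int_{\tau_0}^{\tau}\lambda. \tag{5}$$
Here $\bar g$ is a weighted mean of the values of $g(\theta)$ at those times in $[\tau_0,\tau]$ at which $\lambda>0$.

Apply (5) on the time interval during which $\theta$ lies in one of the $N_\gamma$ subintervals of Assumption 3. Once $I\ge1/N_\gamma$, we have
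$$|g-q|\le2\exp(-5)+\tfrac1{64}<\tfrac1{32},$$
and so $\chi=1$. Each subinterval therefore contributes at most $1/N_\gamma$ to $\int\lambda(1-\chi)\,d\tau$. Hence $\int\lambda\,d\tau\le6$, which proves the first claim.

For the second claim, note that $u$ and $r$ are constant during the reset and the scan. Put $Y(\theta):=\Phi(\gamma(\theta))$ and
$$m^\sharp:=\arctan\big(\min Y+\eta+\sigma r^2\big).$$
By the definition of $s$,
$$\lambda>0\ \Longrightarrow\ m\ge\arctan(Y(\theta)-\eta), \tag{6}$$
$$\theta\in[2,3]\ \text{ and }\ m>\arctan(Y(\theta)+\eta+\sigma r^2)\ \Longrightarrow\ \lambda=1. \tag{7}$$
The reset leaves $m\ge3-5\exp(-2)>\pi/2>m^\sharp$, and $m$ is nonincreasing during the scan.

Suppose that $m$ still exceeded $m^\sharp$ at the end of the scan. The continuous function $Y$ attains its minimum in $[2,3]$. By (7), there would be a nondegenerate interval of phases on which $d\theta/d\tau=0$ almost everywhere. The phase could not cross that interval, which contradicts the first claim.

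Let $\tau_1$ be the first time in the scan at which $m=m^\sharp$. There are times arbitrarily close to $\tau_1$ from the left at which $\lambda\chi>0$. At these times $|g-q|<1/16$, and (6) applies. Passing to the limit gives
$$\gamma(\theta(\tau_1))\in V,\qquad|g(\theta(\tau_1))-q(\tau_1)|\le\tfrac1{16}.$$

For the rest of the scan $m\le m^\sharp$, so by (6) we can have $\lambda>0$ only when $\gamma(\theta)\in V$. By (5), $q$ is then a convex combination of $q(\tau_1)$ and a point of the compact convex set $G$. Its distance to $G$ therefore remains at most $1/16$. ∎

*Step 3: The sequence of cycles.* Number the complete cycles by $j=0,1,\dots$. Let $u_j$, $r_j$, $e_j$ and $E_j$ be the values at the start of cycle $j$, and let $(p_j,d_j)$ be the memory at the end of its scan. The memory is constant during the move and the zoom. Integrating (1) over these two stages gives
$$u_{j+1}=u_j+r_jp_j,\qquad \frac{r_j}2\le r_{j+1}\le4r_j,\qquad
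r_{j+1}=\begin{cases}4r_j&\text{if }d_j\ge5/8,\\ (r_j+a)/2&\text{if }d_j\le3/8.\end{cases} \tag{8}$$
Within a cycle, $u$ moves along a segment and $r$ is monotone. In the initial incomplete cycle, $u$ moves by at most $r(0)$ and $r$ stays in $[r(0)/2,4r(0)]$. Thus $E\le5E(0)$ during that cycle, and in particular $E_0\le5E(0)$.

If $|e_j|>3/4$, then (3) shows that every $v\in V$ has $|v|\ge11/16$. If $|e_j|\le3/4$, then every $v\in V$ is within $1/16$ of $e_j$. Lemma 3 therefore gives
$$|e_j|>\tfrac34\ \Longrightarrow\ d_j\ge\tfrac58, \tag{9}$$
$$|e_j|\le\tfrac34\ \Longrightarrow\ |p_j-e_j|\le\tfrac18\ \text{ and }\ d_j\le|e_j|+\tfrac18. \tag{10}$$

Let $J$ be the first index with $|e_J|\le3/4$, allowing $J=\infty$ for the moment. For $j\le J$, (8) and (9) give $r_j=4^jr_0$ and $|u_j-u_0|\le r_j/3$. For $j<J$ it follows that
$$\tfrac34r_j<|u_j-z^*|\le E_0+\tfrac13r_j,$$
so $r_j<2.4E_0$. Hence $J$ is finite. Moreover, $r_j\le10E_0$ and $|u_j-z^*|\le5E_0$ for all $j\le J$.

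Whenever $|e_j|\le3/4$, (8) and (10) give $|u_{j+1}-z^*|\le r_j/8$, and therefore $|e_{j+1}|\le1/4$. By (10), this implies $d_{j+1}\le3/8$. By induction,
$$|e_j|\le\tfrac14\quad\text{and}\quad r_{j+1}=\tfrac12(r_j+a)\le r_j\qquad\text{for all }j>J. \tag{11}$$
In particular, $E\le\frac54r_j$ throughout each cycle $j>J$.

Combining these bounds, we have $r\le40E_0$ and $|u-z^*|\le10E_0$ during all complete cycles. Thus $E\le250E(0)$ on $[0,t_f)$.

*Step 4: The convergence time.* By Lemma 3, each cycle lasts at most $6/k$ units of $t$. Since $r\in[r_j/2,4r_j]$ during cycle $j$, that cycle also lasts at most
$$\frac{24}{k}\min\big\{r_j^{1/2},\,r_j^{-1/2}\big\}.$$
Consider a monotone sequence of amplitudes whose consecutive terms differ by a factor of at least $c>1$. Summing separately over the terms below and above $1$, we see that these minima add up to at most $2/(1-c^{-1/2})$.

For the cycles $j<J$ we have $c=4$, and the sum is at most $4$. For the cycles $j>J$ with $r_j>2a$, (11) gives $c=4/3$, and the sum is less than $15$. Adding the initial incomplete cycle and cycle $J$, all these cycles have ended by the time
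$$\frac{6+6+24\,(4+15)}{k}=\frac{468}{k}<T.$$

If $\nu>0$, every remaining cycle has $j>J$ and $r_j\le2a$, so $E\le5a/2\le\nu$. Also, $r$ stays in a compact subset of $(0,\infty)$. Hence $d\tau/dt$ is bounded and $t_f=\infty$.

If $\nu=0$, all cycles have been counted. Thus $t_f<T$, and $x(t)\to x^*$ as $t\uparrow t_f$. The constant $x^*$ continues the solution, and we show that no other continuation exists. Note that $w=0$ in this case, so the closed loop is time-invariant.

Suppose that $x(t_2)\ne x^*$ for some $t_2>t_f$. Let $t_1$ be the last time in $[t_f,t_2]$ at which $x=x^*$. By what has been proved, a positive amplitude can return to zero only at $x^*$. So once $r$ is positive on $[t_1,t_2]$, it stays positive. Since $\dot x=0$ while $r=0$, and $x\ne x^*$ on $(t_1,t_2]$, it follows that $r>0$ on all of $(t_1,t_2]$. Step 3 then gives $E(t_2)\le250E(t)$ for every $t\in(t_1,t_2)$. Letting $t\downarrow t_1$ yields $E(t_2)=0$, a contradiction. This proves (2).

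*Step 5: Regularity of the input.* Put $\omega_j:=r_j^{1/2}+r_j^{-1/2}\ge2$. During cycle $j$, the phase has Lipschitz constant $O(\omega_j)$ in $t$, while $u$ and $r$ have Lipschitz constant $O(r_j\omega_j)$. The implied constants do not depend on $j$. Hence $z$ is $\alpha$-Hölder on that cycle with constant $O(r_j^{1/2}+r_j^{3/2})$. The initial incomplete cycle is treated in the same way.

If $\nu>0$, only finitely many cycles meet $[0,T]$. If $\nu=0$, the constants are summable by (11), and $z$ is continuous at $t_f$ and constant afterwards. In both cases their sum is a Hölder constant for $z$ on $[0,T]$. ∎

### D. Discussion and Examples

Assumption 1 holds for every convex cost with a unique minimizer, and for every radially unbounded $C^1$ cost with one critical point. It is preserved by any homeomorphic change of the input variable. Examples in the plane are
$$|z_1-1|+100\,|z_2-z_1^2|\qquad\text{and}\qquad\|z\|\exp(-1/\|z\|),$$
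the second extended by zero at the origin. The first is nonconvex and nonsmooth, and the second is flat to infinite order at its minimizer. One controller, using the two cosines of Lemma 1(b), minimizes both costs and all their positive multiples exactly by time $T$.

**Remark 1.** If $\nu>0$, then $r\ge a>0$ on $C$, so Theorem 1 covers every initial state. If the cost is abruptly replaced by another admissible cost, the input is within $\nu$ of the new minimizer after at most $T$ units of time, without any reinitialization.

**Remark 2.** For $\nu=0$, any time-invariant controller must exclude some initial states. Suppose it achieves $z(t)=0$ for $t\ge T$ with the cost $\|z\|^2$. The tail of this solution is also a solution for the cost $\|z-c\|^2-\|c\|^2$, since both costs vanish at the origin. That solution never reaches the minimizer $c\ne0$. The FTSES excludes only the states with zero dither amplitude.

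## IV. Sinusoidal Dithers and Costs with Local Minima

Steps 2–5 use the cost only through its continuity and the reliability of the visited windows. The same dynamics therefore apply to other pairs of costs and dithers.

### A. Sinusoidal Dithers in Every Dimension

Let Assumption 2 hold, let $\delta\in(0,\infty]$, and suppose that
$$\|\nabla\phi(z)\|^2\le2L(\phi(z)-\phi^*)\qquad\text{whenever }|z-z^*|\le250\,\delta. \tag{12}$$
If $\nabla\phi$ is globally $L$-Lipschitz, then (12) holds with $\delta=\infty$.

If $\phi$ is $C^2$, as in [1], then (12) holds for every finite $\delta$ with a suitable $L$. Indeed, on the cube in (12) we have $\|\nabla\phi(z)\|\le K\|z-z^*\|$ for some $K$. Lemma 2 gives $\phi(z)-\phi^*\ge\frac\kappa2\|z-z^*\|^2$, so we can take $L=K^2/\kappa$.

**Theorem 2.** Let Assumptions 2 and 3 and inequality (12) hold, with $\sigma$ and $\eta$ as in Theorem 1(b). Let $\gamma_i(\theta)=\cos(2\pi N^{i-1}\theta)$, where $N\ge202\sqrt{nL/\kappa}$ is an integer. Then every maximal solution with $r(0)>0$ and $E(0)\le\delta$ is $(T,\nu)$-convergent, and $z$ is Lipschitz on $[0,T]$.

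*Proof:* We show that every window with $|u-z^*|+r\le250\delta$ is reliable. By (12), the function $f$ of Lemma 2 has Euclidean Lipschitz constant $\sqrt{L/2}$ on $u+rQ$.

Suppose that $v\in V$ violates (3), and put $c:=r\sqrt{\kappa/2}$. There is a point $v'\in Q$ with
$$f(u+rv')\le f(u+rv)-c/16.$$
If $|v|\le3/4$, Lemma 2 with $\rho=r/16$ provides it. If $|e|\le3/4$, take $v'=e$, since the same lemma gives $f(u+rv)\ge c/16$.

By Lemma 1(c), there is $v''\in D$ with $\|v''-v'\|\le\sqrt{\kappa/L}/32$. Then $f(u+rv'')\le f(u+rv)-c/32$, and so
$$\Phi(v'')\le\Phi(v)-\kappa r^2/2048.$$
By (4), this contradicts $v\in V$.

In Step 3, the bound $E_j\le250E(0)$ uses only the reliability of the windows before cycle $j$. By induction, all visited windows are reliable. At the end of Step 4, continuity allows us to choose $t_2$ so that $E\le\delta$ on $[t_f,t_2]$. The rest of the proof is unchanged. ∎

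With $\sigma>0$, Theorem 2 works in the setting of [1, Thm. 1]: the same costs, a continuous time-invariant vector field, and sinusoidal probing. It allows zero residual error, and its parameters are explicit.

### B. Costs with Local Minima

**Assumption 4.** The function $\phi$ is continuous and has a unique global minimizer $z^*$. There is $\ell>0$ such that no point $z\ne z^*$ minimizes $\phi$ over $z+\ell Q$.

This places no bound on the number or depth of the local minima. For example, the Rastrigin function $\sum_i(z_i^2-10\cos2\pi z_i)$ satisfies it with $\ell=1$. If $0<|z|\le1$, the origin is a better point of $z+Q$. If $|z|>1$, shifting a largest coordinate by one unit toward zero lowers the cost.

**Theorem 3.** Let Assumptions 3 and 4 hold, let $\gamma$ be filling, and let $\sigma=\eta=0$. If $\nu=0$, let the controller be held at rest once $r$ reaches zero. Then every maximal solution with $r(0)\ge8\ell$ is $(T,\nu)$-convergent. With the dither of Lemma 1(a), $z$ is $1/n$-Hölder on $[0,T]$.

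*Proof:* Here $V$ is the set of minimizers of $\Phi$ over $Q$. If $|e|\le3/4$, then $V=\{e\}$. If $r\ge4\ell$ and $v\in V$ has $|v|\le3/4$, then $u+rv$ minimizes $\phi$ over $u+rv+\ell Q$, so $v=e$. A window is therefore reliable whenever $|e|\le3/4$ or $r\ge4\ell$.

In the induction of Step 3, the windows with $j\le J$ have $r_j\ge r(0)/2\ge4\ell$, and all later windows have $|e_j|\le1/4$. Steps 2–5 thus apply. The rule at $r=0$ replaces the uniqueness argument at the end of Step 4. ∎

## V. Optimal Regularity of the Probing Signal

For $n\ge3$, the separating dithers of Lemma 1 are not Lipschitz. We now show that this roughness is forced by the problem.

### A. Main Result

**Theorem 4.** Let $\Gamma\subset\mathbb R^n$ be the image of an $\alpha$-Hölder signal on $[0,T]$, and let $R>0$.

(a) If $n\ge3$ and $\alpha>1/(n-1)$, there is a cost satisfying Assumption 1 that equals $\|z\|^2$ on $\Gamma$ and has $|z^*|\ge R$.

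(b) If $n\ge3$ and $\alpha>1/(n-1)$, then for all $\kappa,\eta>0$ there are two $C^\infty$ costs satisfying Assumption 2 with constant $\kappa$, whose minimizers are at least $R$ apart. On $\Gamma$, both are within $\eta$ of $3\kappa(\|z\|^2+2R\|z\|)$.

(c) If $\alpha>1/n$, then for each $\ell>0$ there is a cost satisfying Assumption 4 with this $\ell$ that equals $\|z\|^2$ on $\Gamma$ and has $|z^*|\ge R$.

*Proof:* The compact set $\Gamma$ has Hausdorff dimension at most $1/\alpha$, and locally Lipschitz maps do not increase this dimension. Write $z=(z_1,\bar z)\in\mathbb R\times\mathbb R^{n-1}$.

(a) The radial projection of $\Gamma\setminus\{0\}$ cannot cover the unit sphere. Hence some open ray from the origin misses $\Gamma$. Choose orthonormal coordinates in which this ray is the positive $z_1$-axis. For $z_1>0$, let $\rho(z_1)>0$ be the Euclidean distance from $(z_1,0)$ to $\Gamma$, and define
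$$\phi(z):=\|z\|^2-2\sqrt n\,R\,z_1\max\Big\{0,\ 1-\frac{\|\bar z\|}{\rho(z_1)}\Big\}.$$
For $z_1\le0$, let $\phi(z):=\|z\|^2$.

This function is continuous and radially unbounded. It equals $\|z\|^2$ on $\Gamma$, because points of $\Gamma$ with $z_1>0$ satisfy $\|\bar z\|\ge\rho(z_1)$. For fixed $z_1$ it is strictly increasing in $\|\bar z\|$, so its local minimizers lie on the axis. There the only one is $(\sqrt nR,0)$, whose maximum norm in the original coordinates is at least $R$.

(b) By the rescaling $\phi\mapsto3\kappa R^2\phi(\cdot/R)$, we may assume that $R=1$ and $\kappa=1/3$. Put $f_0(z):=\|z\|^2+2\|z\|$. The first cost is $\|z\|^2+2\sqrt{\|z\|^2+\eta^2/4}$. It is smooth and $2$-strongly convex, it is within $\eta$ of $f_0$, and its minimizer is the origin.

For the second cost, let $M>1$ and define
$$f_1(z):=(z_1-1)^2+M\|\bar z\|^2-3,$$
$$\Delta:=f_0-f_1=2(\|z\|+z_1)+2-(M-1)\|\bar z\|^2.$$
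Let $H$ be a smooth convex function with $H(c)=0$ for $c\le-1$ and $H(c)=c$ for $c\ge1$. Set $\varphi:=f_0-H(\Delta)$. Then $0\le H'\le1$ and
$$\min\{f_0,f_1\}-1\le\varphi\le\min\{f_0,f_1\},$$
so $\varphi$ is radially unbounded.

On $\{\Delta\ge1\}$ we have $\varphi=f_1$. This set contains a neighborhood of the $z_1$-axis, including the origin, so $\varphi$ is $C^\infty$. On $\{\Delta<1\}$ we have $\varphi\ge-1$. The unique minimizer of $\varphi$ is therefore $(1,0)$, with value $-3$.

To verify the PL inequality, note that
$$\|\nabla f_1\|^2\ge4(f_1+3),\qquad\|\nabla f_0\|^2=4(f_0+1)\ge\tfrac43(f_0+3)\quad(z\ne0).$$
The first inequality settles the set $\{\Delta\ge1\}$. On $\{\Delta<1\}$ we have $M\|\bar z\|^2>1$, and so
$$z^\top\nabla f_1=2z_1(z_1-1)+2M\|\bar z\|^2>0.$$
Since $\nabla f_0$ is a positive multiple of $z$, the two gradients have a positive inner product there. From $\nabla\varphi=(1-H')\nabla f_0+H'\nabla f_1$ we obtain
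$$\|\nabla\varphi\|^2\ge\big((1-H')^2+(H')^2\big)\tfrac43(\varphi+3)\ge\tfrac23(\varphi+3).$$
Thus $\varphi$ has PL constant $1/3$ for every $M>1$.

The projection of $\Gamma$ onto the $\bar z$-coordinates has measure zero. We can therefore choose $c=(0,\bar c)$ such that $\Gamma-c$ misses the $z_1$-axis, with $c$ so small that $|f_0(z-c)-f_0(z)|\le\eta$ on $\Gamma$. For large $M$ we have $\Delta\le-1$, and hence $\varphi=f_0$, on the compact set $\Gamma-c$. The second cost is $\varphi(\cdot-c)$, whose minimizer is $(1,\bar c)$.

(c) The set $\Gamma$ has empty interior. Choose distinct points $c_0=0,c_1,\dots,c_K$ such that $c_i\notin\Gamma$ and $|c_i-c_{i-1}|\le\ell$ for $i\ge1$, and $|c_K|\ge R$. Define
$$\phi(z):=\min\Big\{\|z\|^2,\ \min_{1\le i\le K}\big(M\|z-c_i\|-i\big)\Big\}.$$
For large $M$, this function equals $\|z\|^2$ on $\Gamma$ and satisfies $\phi(c_i)=-i$ for all $i$. A local minimizer of $\phi$ minimizes one of the convex functions in this formula, so it is one of the points $c_i$. For $i<K$, the point $c_{i+1}\in c_i+\ell Q$ has a lower cost, and $c_K$ is the unique global minimizer. ∎

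### B. Consequences for Arbitrary Controllers

Consider any controller that knows the cost only through $y$. It may be time-varying, hybrid or infinite-dimensional. Fix $\nu\ge0$ and $R>2\nu$.

Suppose that, with $y=\|z\|^2$, the controller generates an input that is $\alpha$-Hölder on $[0,T]$ for some $\alpha>1/(n-1)$. The same input is then a closed-loop trajectory for the cost of Theorem 4(a), because the measurements coincide. The point $z(T)$ cannot be within $\nu$ of both minimizers. The exponent $1/(n-1)$ attained in Theorem 1(a) is therefore optimal, even for practical convergence from a single initial state. By part (c), the exponent $1/n$ in Theorem 3 is optimal as well.

Part (b) gives the same conclusion for the smooth costs of [1], even when $\kappa$ is known, as soon as any positive amount of noise must be tolerated. Indeed, the measurement $y=3\kappa(\|z\|^2+2R\|z\|)$ is then consistent with both costs. In dimension three or more, a noise-tolerant controller with Lipschitz inputs thus needs more information about the cost than $\kappa$. In Theorem 2, that information is the constant $L$.

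## VI. Conclusions and Outlook

We have shown that fixed-time extremum seeking can be global, exact and tuned without knowledge of the cost, for all continuous radially unbounded costs with a single local minimizer. We have also identified the best possible Hölder exponent of the input. The same dynamics handle PL costs with a continuous vector field, and costs with local minima with a filling dither.

This generality has a price. The number $N_\gamma$ and the highest frequency in Theorem 2 grow exponentially with $n$. When $\nu=0$, the dither frequency diverges as the amplitude vanishes, although the velocity of the state $x$ tends to zero. The numerical constants have not been optimized, and only static maps are treated. It remains open whether a single continuous vector field can cover the whole class of Assumption 1, and how much of Theorem 1 survives when the map is preceded by unknown plant dynamics.
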